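# SLATE: Stateless Guaranteed Ad Allocation with Horizon-Free Regret under Persistent Forecast Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Guaranteed display ads are served from a compact plan, which is computed from a forecast and refreshed periodically from delivery counts. We determine what a wrong forecast must cost such a system when the error is *persistent*: each supply node has a fixed unknown volume, while contracts, targeting, convex serving costs and known seasonal factors may change arbitrarily.

Our algorithm, SLATE, is charged for serving costs and cumulative under-delivery. It is compared with a planner who knows the true supply and solves each period optimally for that period's goals. Let $K$ be the relative entropy between the true and forecast volumes, $D$ the sum over all contracts of one period's goal, and $p$ the largest penalty per impression. With exact counts, SLATE has regret at most $p(D+K)$ over any number of periods. When tuned to $D$ and $K$, its regret is at most $p(\sqrt{2DK}+K/3)$, and a sharper form of this bound is optimal up to a constant factor.

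We also give a guarantee for each individual contract when every period is feasible and error bounds are known. For minimizing under-delivery in an unchanging market, we give a version that needs no forecast.

## 1. Introduction

A publisher that sells guaranteed contracts must spread billions of impressions among competing advertisers, using servers that share no counters. Vee, Vassilvitskii and Shanmugasundaram [22] showed that one number per contract suffices for this task. The SHALE algorithm of Bharadwaj et al. [6] computes those numbers quickly. The resulting plan, however, is optimal only for the forecast that produced it.

The authors of [6] observe that forecast error matters more in serving than the accuracy of the solver. Their simulations use the standard remedy: every two hours, subtract the delivered impressions from the demands and solve again. The only analysis of this loop that we know of [7] treats a single contract and assumes that it never becomes infeasible. Without that assumption, any fixed error can cost a constant fraction of the campaign, however often we re-solve (Section 3.1).

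This paper asks how much of that loss is necessary. We show that a persistent error need only be paid for once. Let $\Delta(D,K)$ be the largest amount by which a forecast with relative entropy $K$ can underestimate a single count that it predicts to be $D$. Measured against the true optimum for each period's goals, the loss summed over *all* periods can be held to the penalty on $\Delta(D,K)$ impressions.

Our algorithm, SLATE, has the following properties.

- **Its regret does not grow with the horizon.** With exact counts and suitable tuning, the regret is at most $p\,\Delta(D,K)$ (Theorem 1). This needs no slack in the supply, no strong convexity and no assumption on the graph. If the market does not change, the benchmark is the hindsight optimum of the whole campaign.
- **The bound is optimal.** Every controller can be forced to lose $p\,\Delta(D,K)/16$ on an instance with linear costs, even if it reads complete traffic logs (Theorem 5). SLATE reads one count per contract.
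- **It fits the existing architecture.** For the objective of [6], the ad server is unchanged. The optimizer modifies one equation of SHALE and makes one extra pass over the arcs.
- **It tolerates noise and drift.** If the error ratios are bounded, random counts and changing volumes only add terms to $K$ (Theorem 2).
- **A variant protects each contract.** Suppose that every period is feasible and serving costs are ignored. Let $K_j$ be a known bound on the error within the audience of contract $j$, whose goal per period is at most $d_j$. Then $j$ is never more than $O((\sqrt{d_jK_j}+K_j)\log n)$ impressions behind, where $n$ is the number of contracts (Theorem 3). This is tight for $K_j\le d_j/2$.
- **A variant needs no forecast.** In an unchanging market with no serving costs, the counts alone give regret $O(pD\log n/\log\log n)$ over any horizon (Theorem 4).

The main idea is to make demand *elastic*. The optimizer asks for exponentially fewer impressions as a contract's price rises above a reference price, which tracks the contract's backlog. With this demand curve, a wrong prediction costs at most a multiple of the relative entropy between the observed and predicted counts. A classical multiplicative correction then lowers the forecast's error by at least that same relative entropy. The costs therefore telescope.

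### 1.1 Related Work

The closest result is due to Chen et al. [7]. Consider one contract, $k$ re-optimizations, and true supply equal to $1-r$ times the forecast, with $r>0$. They bound the under-delivered fraction by $(r+r^2)/k^{1-r}$, provided the contract stays feasible. This amounts to order $k^r$ periods' worth of demand. They also propose a heuristic feedback rule. Control-based serving is studied in [8] as well.

Dual descent and PID controllers [4, 5] need no forecast, but their guarantees grow as the square root of the number of updates. Jiang, Li and Zhang [15] use a prior and pay its error summed over time. That sum is linear for a persistent error, although their benchmark is stronger than ours in changing markets. Benchmarks based on per-period goals appear in [20]. Recent work on allocation from samples [12, 21] assumes that the samples come from the true distribution. To our knowledge, no earlier result bounds the cost of a persistent error independently of the horizon in our setting.

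Several of our ingredients are known.

- Moving prices by a predicted gradient is the idea behind optimistic online learning [17]. It has been applied to approachability [10] and to budget constraints [2].
- The update in Section 3.3 resembles the error-corrected exponential weights of [19].
- Our forecast correction is the Richardson–Lucy step [16], and Lemma 3 is its standard progress inequality. Relative entropy serves as a potential against changing queries in [14].
- Summable prediction errors are a classical tool of adaptive control [13]. Regression has been combined with Lagrangian methods for constrained bandits [11].
- Exponential terms like ours occur in the dual of unbalanced optimal transport [9].

What we add is the inequality that joins the price update to the forecast update (Lemma 1), and the tight bounds that follow from this approach.

For a fixed graph, proportional allocation [1] takes about $\varepsilon^{-2}\log n$ rounds to reach error $\varepsilon$. Offline methods based on area convexity [18, 3] take $\tilde O(1/\varepsilon)$ passes. Thus the rate in Theorem 4 is known offline, up to logarithms. The point of that theorem is that every iterate is actually served, and each contract uses only its own count.

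## 2. Problem Statement

Section 2.1 defines the allocation we would choose if the supply were known. Section 2.2 describes what the controller sees and how we measure its loss.

### 2.1 Optimal Allocation

There is a finite set of supply nodes, and node $i$ has a *volume* $s_i\ge0$. Each contract $j$ has a penalty $p_j\in(0,p]$ per undelivered impression. Time is divided into periods. At the start of period $t$, the *market* for that period is announced. It consists of:

- an activity level $\sigma_i^t\in[0,1]$ for each node, meaning that node $i$ supplies $\sigma_i^ts_i$ impressions;
- the live contracts, and the set $\Gamma^t(i)$ of live contracts for which node $i$ is eligible;
- a goal $d_j^t\in(0,d_j]$ for each live contract, where the bound $d_j$ is known at booking;
- a continuous convex cost $c_i^t$ on the set $X_i^t$ of nonnegative vectors that are supported on $\Gamma^t(i)$ and sum to at most 1.

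A contract that is not live has goal 0. Markets may be chosen by an adaptive adversary. We call the market *steady* if it is the same in every period.

An allocation $x=(x_i)$, with $x_i\in X_i^t$, has serving cost and deliveries
$$C^t(x)=\sum_i\sigma_i^ts_i\,c_i^t(x_i),\qquad \mu_j^t(x)=\sum_i\sigma_i^ts_i\,x_{ij}.$$
The optimum of period $t$ is
$$\mathrm{OPT}^t=\min_x\ C^t(x)+\sum_jp_j\big(d_j^t-\mu_j^t(x)\big)_+ .$$
The program of [6] is the special case
$$c_i(x_i)=\sum_{j\in\Gamma(i)}\frac{V_j}{2\theta_j}(x_{ij}-\theta_j)^2, \tag{1}$$
where we treat the priorities $V_j>0$ and targets $\theta_j>0$ as given. Linear terms can be added to model clicks or spot-market revenue.

### 2.2 Compact Serving with Feedback

The controller does not know $s$. It starts with a forecast $\hat s$. In period $t$ it fixes an allocation $x^t$, which the servers apply without keeping state. It then observes only the counts $o_j^t=\mu_j^t(x^t)$. Random counts are treated in Section 3.2.2.

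The *regret* after $k$ periods is
$$\mathrm{Reg}_k=\sum_{t\le k}C^t(x^t)+\sum_jp_j\Big(\sum_{t\le k}(d_j^t-o_j^t)\Big)_+-\sum_{t\le k}\mathrm{OPT}^t .$$

The controller may make up a shortfall later, whereas the benchmark settles each period separately. In a steady market this makes no difference to the benchmark. By convexity, averaging a schedule over time does not raise its cost, so $\sum_t\mathrm{OPT}^t$ is the hindsight optimum for the whole horizon. In a changing market, regret against the hindsight optimum must be linear in the worst case (Section 4).

For $u,v\ge0$, let $\mathrm{kl}(u,v)=u\ln(u/v)-u+v\ge0$. Here $\mathrm{kl}(0,v)=v$, and $\mathrm{kl}(u,0)=\infty$ for $u>0$. Define
$$K=\sum_i\mathrm{kl}(s_i,\hat s_i),\qquad D=\sum_jd_j .$$
We assume that $K$ is finite, so the forecast must give positive volume to every node that really occurs. Each node is counted once in $K$ and each contract once in $D$, however long it is active.

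Finally, let $\Delta=\Delta(D,K)\ge0$ solve $\mathrm{kl}(D+\Delta,D)=K$. Then $\Delta\le\sqrt{2DK}+K/3$, and $\Delta$ is of order $K/\ln(K/D)$ when $K\ge2D$.

## 3. Algorithms

### 3.1 Re-solving

For a lone contract, the loop of [6, 7] serves a fraction of the supply equal to the remaining demand divided by the remaining forecast, capped at 1.

**Proposition 1.** *Let $k$ be even and $0<\xi\le1$. Suppose a lone contract has goal $d$ and true supply $d$ in each of $k$ periods, and the forecast is $(1+\xi)d$. Then re-solving under-delivers by at least $\xi dk/8$.*

If the supply is a single node, then $K\le\xi^2d/2$, and the loss is linear in $k$ for fixed $K$.

Correcting the forecast of the nodes already seen is not enough either. If each period uses a new node, such corrections change nothing. In that case $K\le k\xi^2d/2$, so the loss is at least $\sqrt{2kdK}/8$.

### 3.2 SLATE

SLATE keeps a working forecast $\tilde s$ and a *reference price* $a_j$ for each contract. It has one parameter, $\eta>0$. Put
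$$h(z)=e^z-1-z,\qquad H_j=\eta\,d_j\,h(p_j/\eta),\qquad \kappa_j=\frac{p_j^2}{2H_j}.$$
At price $\alpha_j\in[0,p_j]$, the *elastic demand* of contract $j$ is
$$\varphi_j=d_j^t\,e^{(a_j-\alpha_j)/\eta}.$$
We say that $\alpha_j$ is *balanced* with a predicted count $f_j\ge 0$ if
$$f_j\le\varphi_j\ \text{ whenever }\alpha_j>0,\qquad f_j\ge\varphi_j\ \text{ whenever }\alpha_j<p_j. \tag{2}$$

The algorithm is as follows. Steps indexed by $j$ apply to the live contracts.

- **Initialize.** Set $\tilde s=\hat s$, and set $a_j=0$ for all $j$.
- **In each period $t$:**
  1. **Plan.** Find prices $\alpha_j\in[0,p_j]$ and an allocation $x$ with two properties. Each $x_i$ maximizes $\alpha\cdot x_i-c_i^t(x_i)$ over $X_i^t$. Each $\alpha_j$ is balanced with $f_j=\sum_i\sigma_i^t\tilde s_ix_{ij}$.
  2. **Serve** $x$, and observe the counts $o_j$.
  3. **Update the reference prices.** Replace $a_j$ by $a_j+\kappa_j(d_j^t-o_j)$, clipped to $[0,p_j]$.
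  4. **Update the forecast.** Let $r_j=o_j/f_j$, or $r_j=1$ if $f_j=0$. Set
  $$\tilde s_i\leftarrow\tilde s_i\Big(1+\sigma_i^t\sum_jx_{ij}(r_j-1)\Big).$$

Step 1 is a convex program and always has a solution. This fact and all of our results are proved in the appendix.

**Theorem 1.** *In the model of Section 2, for every $\eta>0$ and every $k$, SLATE satisfies*
$$\mathrm{Reg}_k\le\eta K+\eta\sum_jd_j\,h(p_j/\eta).$$
*In particular, $\eta=p$ gives $\mathrm{Reg}_k\le p(K+D)$. If $D$ and $K>0$ are known, then $\eta=p/\ln(1+\Delta/D)$ gives*
$$\mathrm{Reg}_k\le p\,\Delta(D,K).$$
*Upper bounds on $D$ and $K$ may be used in place of their exact values.*

For example, suppose every volume is within 10% of its forecast, and the forecast volumes sum to at most $2D$. Then $K\le0.0104D$. The total regret is below $0.15\,pD$, however long the contracts run.

#### 3.2.1 Online Serving with SLATE

When the costs are strictly convex, $x_i$ is determined by the prices of the eligible contracts. The plan is then one number per contract. For the cost (1), it is the rule of [22]:
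$$x_{ij}=g_j(\alpha_j-\beta_i),\qquad g_j(z)=\max\{0,\theta_j(1+z/V_j)\},$$
where $\beta_i\ge0$ is the least value for which these fractions sum to at most 1.

In this case, Step 1 can be solved by Stage One of SHALE with a new right-hand side. Starting from $\alpha=0$, alternately recompute every $\beta_i$ and solve
$$\sum_{i:\,j\in\Gamma^t(i)}\sigma_i^t\tilde s_i\,g_j(\alpha_j-\beta_i)=d_j^t\,e^{(a_j-\alpha_j)/\eta}$$
for every $\alpha_j$. Clip the root to $[0,p_j]$, and use $p_j$ if there is no root. The iterates converge to balanced prices.

The solver may also be stopped early. If the violations of (2), summed over contracts and periods, total $\rho$, then the bound of Theorem 1 grows by at most $\eta(e^{p/\eta}-1)\rho$.

#### 3.2.2 Random Counts and Drifting Volumes

Real servers flip coins, and real errors change over time. Two small changes to Step 4 handle both effects. First, use $r_j=(o_j+1)/f_j$ when $f_j>0$. Second, clip each updated $\tilde s_i$ to $[\hat s_i/\gamma,\gamma\hat s_i]$, for a parameter $\gamma\ge1$.

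**Theorem 2.** *Fix $k$ markets and volume vectors $s^1,\dots,s^k$ with $\hat s_i/\gamma\le s_i^t\le\gamma\hat s_i$. Define $C^t$, $\mu^t$ and $\mathrm{OPT}^t$ using $s^t$. Given the past, let each count $o_j^t$ have mean $\mu_j^t(x^t)$ and be either Poisson or a sum of independent indicators. Then the modified algorithm satisfies the bounds of Theorem 1 in expectation, with $K$ replaced by*
$$\sum_i\mathrm{kl}(s_i^1,\hat s_i)+2N+2\ln\gamma\sum_{t<k}\|s^{t+1}-s^t\|_1 .$$
*Here $N$ is the number of pairs $(j,t)$ such that $j$ is live in period $t$.*

### 3.3 A Guarantee for Every Contract

Theorem 1 bounds a total, which could fall mostly on one small advertiser. To prevent this, we give each contract its own copy $\tilde s^{(j)}$ of the forecast. We also let its price grow exponentially with its backlog.

The *audience* of $j$ is the set of nodes that are ever eligible for it. Suppose we know a number $K_j>0$ that bounds the sum of $\mathrm{kl}(s_i,\hat s_i)$ over this audience. Put
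$$B_j=\max\{\sqrt{32\,d_jK_j},\ 32K_j\}.$$

- **Initialize.** Set $\tilde s^{(j)}=\hat s$ and $y_j=1$ for all $j$.
- **In each period $t$**, with $n_t$ live contracts:
  1. Choose $R\ge1$ such that $R\ge t(t+1)\ln n_t\sum_jy_j(d_j/B_j)e^{d_j/B_j}$.
  2. Find prices $\alpha_j>0$ that satisfy
  $$\alpha_j=\frac{y_j}{B_j}\,e^{(d_j^t-f_j)/B_j}.$$
  Here $f_j=\sum_i\sigma_i^t\tilde s^{(j)}_ix_{ij}$, and $x_i$ splits node $i$ among $\Gamma^t(i)$ in proportion to the weights $\alpha_j^R$.
  3. Serve $x$, observe the counts, and set
  $$y_j\leftarrow y_j\exp\Big(\frac{d_j^t-o_j}{B_j}-\frac{\mathrm{kl}(o_j,f_j)}{K_j}\Big).$$
  4. With $r_j$ as in SLATE, set $\tilde s^{(j)}_i\leftarrow\tilde s^{(j)}_i\big(1+\sigma_i^tx_{ij}(r_j-1)\big)$.

The plan is again one number per contract, namely $\alpha_j^R$.

**Theorem 3.** *Assume fixed volumes, exact counts and valid bounds $K_j$. Suppose that in every period the true supply can meet all of that period's goals. If there are $n$ contracts in all, then for every $j$ and $k$,*
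$$\sum_{t\le k}(d_j^t-o_j^t)\le B_j\big(1+\ln(n+1)\big).$$

The bound for $j$ does not depend on the size of the errors in other audiences. It holds at all times, so it also limits how far a contract can fall behind its pacing goal. This variant makes no claim about serving costs.

### 3.4 Serving without a Forecast

In a steady market, the previous count can serve as the prediction. Each contract holds a weight $w_j$, and each node is split among its eligible contracts in proportion to their weights.

- **Period 1.** Set $w_j=1$ and $a_j=0$, and serve.
- **In each period $t\ge2$:**
  1. Let $\alpha_j$ be $a_j+\eta\ln(d_j/o_j^{t-1})$, clipped to $[0,p_j]$. If $o_j^{t-1}=0$, let $\alpha_j=p_j$.
  2. Multiply $w_j$ by $e^{\alpha_j/\eta}$, and serve.
  3. Update $a_j$ as in Step 3 of SLATE.

Without the clipping and the term $a_j$, this would be Sinkhorn's update $w_j\leftarrow w_jd_j/o_j$. The reference price acts as momentum.

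**Theorem 4.** *Consider a steady market with goals $d_j$, fixed volumes, exact counts and zero serving costs. Suppose each node is eligible for at most $m$ contracts, where $m\ge3$. With $\eta=p/\ln\ln m$, for every $k$,*
$$\mathrm{Reg}_k\le 2pD\,\frac{\ln m}{\ln\ln m}.$$

## 4. Lower Bounds

The next theorem applies to all controllers. They may be randomized, use plans of any size, and learn the true supply of every node after each period.

**Theorem 5.**

*(a) Let $D,K,p>0$. For every controller, there is a one-contract instance with linear costs, goal $D$, penalty $p$ and forecast error at most $K$ on which its expected regret is at least $p\,\Delta(D,K)/16$.*

*(b) Let $n\ge2$ be a power of two, and let $0<K\le d/2$. For every controller, there is an instance satisfying the hypotheses of Theorem 3, with all $d_j=d$ and $K_j=K$, in which some contract has expected cumulative shortfall at least $\sqrt{dK/8}\,\log_2n$.*

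Thus complete logs improve on counts by at most a constant factor in the worst case of Theorem 1. The logarithm in Theorem 3 cannot be removed.

The benchmark also cannot be replaced by the hindsight optimum when the market changes. Take one contract with goal $d$. In the first $k/2$ periods, offer ample supply at cost $p/2$ per impression. In the remaining periods, offer only a free node, with forecast $d$ and true volume $(1\pm\xi)d$.

In both cases $K\le\xi^2d$, and the two cases look identical during the first half. The optimal purchases in that half differ by $\xi dk$, and each impression of error costs $p/2$. In one of the cases, the controller therefore loses at least $p\xi dk/4$ against hindsight.

## 5. Conclusion

Measured against per-period goals, a persistent forecast error need cost no more over a whole campaign than the penalty on one worst-case miscount. Stateless servers and one count per contract suffice to achieve this, and the bound is optimal up to a constant factor.

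Our results are theoretical, and SLATE has not been tested on serving logs. Theorems 1–3 also require a forecast that covers every real supply node, which a raw sample of impressions does not. Extending them to sampled graphs is a natural next step. Another is to find a per-contract version of Theorem 4.

## Appendix

We omit the period index when it is clear. For a fixed contract, sums over $t$ range over the periods in which it is live.

### Existence of balanced prices

Minimize the convex function
$$\sum_i\sigma_i\tilde s_i\max_{x_i\in X_i}\big(\alpha\cdot x_i-c_i(x_i)\big)+\eta\sum_jd_j^t\,e^{(a_j-\alpha_j)/\eta}$$
over the box $\prod_j[0,p_j]$. The subdifferential of each maximum is its set of maximizers. Hence every subgradient has the form $f-\varphi$ for some choice of maximizers $x_i$.

At a minimizer, some subgradient has $j$-th coordinate at most 0 whenever $\alpha_j>0$, and at least 0 whenever $\alpha_j<p_j$. This is exactly (2).

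Now consider the iteration of Section 3.2.1. The vector $\beta$ is a continuous nondecreasing function of $\alpha$, and the new $\alpha$ is a continuous nondecreasing function of $\beta$. Starting from 0, the iterates are therefore nondecreasing and bounded. Their limit is a fixed point, and a fixed point satisfies (2).

### Three lemmas

The first lemma bounds how much better any other price $u$ could have done, whatever count is observed.

**Lemma 1.** *Suppose $\alpha_j$ is balanced with $f_j$. Then for all $u\in[0,p_j]$ and $o\ge0$,*
$$(u-\alpha_j)(d_j^t-o)\le\eta\,\mathrm{kl}(o,f_j)+\eta\,d_j^t\,h\Big(\frac{a_j-u}{\eta}\Big).$$

*Proof.* Drop the indices, and put $z=(\alpha-u)/\eta$. We may assume that $\mathrm{kl}(o,f)$ is finite. Expanding $\mathrm{kl}(o,fe^z)\ge0$ gives
$$zo\le\mathrm{kl}(o,f)+f(e^z-1).$$
If $z>0$, then $\alpha>0$ and so $f\le\varphi$. If $z<0$, then $\alpha<p_j$ and so $f\ge\varphi$. In every case,
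$$f(e^z-1)\le\varphi(e^z-1). \tag{3}$$
Furthermore,
$$\varphi(e^z-1)=d\big(e^{(a-u)/\eta}-e^{(a-\alpha)/\eta}\big)\le d\Big(e^{(a-u)/\eta}-1-\frac{a-\alpha}{\eta}\Big)=d\,h\Big(\frac{a-u}{\eta}\Big)+zd.$$
Thus $z(o-d)\le\mathrm{kl}(o,f)+d\,h((a-u)/\eta)$. Multiplying by $\eta$ proves the claim. ∎

The second lemma shows that the update of the reference price absorbs the last term of Lemma 1.

**Lemma 2.** *Consider a run of periods in which $\alpha_j^t$ is balanced with $f_j^t$ and $a_j$ is updated by Step 3 of SLATE. Then*
$$p_j\Big(\sum_t(d_j^t-o_j^t)\Big)_+\le\sum_t\alpha_j^t(d_j^t-o_j^t)+\eta\sum_t\mathrm{kl}(o_j^t,f_j^t)+H_j .$$

*Proof.* Fix a period. Let $a$ and $a'$ be the reference price before and after the update, and let $g=d_j^t-o_j^t$.

Since $a'$ is the projection of $a+\kappa_jg$ onto $[0,p_j]$, every $u$ in that interval satisfies $(u-a')(a+\kappa_jg-a')\le0$. Equivalently,
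$$(u-a')g\le\frac{(u-a)^2-(u-a')^2-(a-a')^2}{2\kappa_j}. \tag{4}$$

The function $h(z)/z^2=\int_0^1(1-r)e^{rz}\,dr$ is increasing on the real line, and $a-a'\le p_j$. Hence
$$\eta\,d_j^t\,h\Big(\frac{a-a'}{\eta}\Big)\le H_j\,\frac{(a-a')^2}{p_j^2}=\frac{(a-a')^2}{2\kappa_j}.$$
Lemma 1, applied at the point $a'$, now gives
$$(a'-\alpha_j^t)g\le\eta\,\mathrm{kl}(o_j^t,f_j^t)+\frac{(a-a')^2}{2\kappa_j}. \tag{5}$$

Add (4) and (5), and sum over the periods. The squares telescope to at most $p_j^2/(2\kappa_j)=H_j$. Finally, take $u=p_j$ if the cumulative shortfall is positive, and $u=0$ otherwise. ∎

The third lemma measures the progress of the forecast. Write $\mathcal K(\tilde s)=\sum_i\mathrm{kl}(s_i,\tilde s_i)$.

**Lemma 3.** *Suppose $\mathcal K(\tilde s)<\infty$. Let $r_j\ge0$ be any numbers such that $r_j>0$ whenever $\mu_j>0$. Obtain $\tilde s'$ from $\tilde s$ by the formula of Step 4. Then, with $0\ln0=0$,*
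$$\mathcal K(\tilde s)-\mathcal K(\tilde s')\ge\sum_j\big(\mu_j\ln r_j-f_j(r_j-1)\big).$$
*With exact counts and the ratios of Step 4, the right side equals $\sum_j\mathrm{kl}(o_j,f_j)$.*

*Proof.* The factor applied to $\tilde s_i$ is an average of the numbers $r_j$, with weights $\sigma_ix_{ij}$, and the number 1, with the remaining weight. By concavity, its logarithm is at least $\sum_j\sigma_ix_{ij}\ln r_j$. This sum is finite when $s_i>0$. Therefore
$$\mathcal K(\tilde s)-\mathcal K(\tilde s')=\sum_{i:\,s_i>0}s_i\ln\frac{\tilde s_i'}{\tilde s_i}-\sum_i(\tilde s_i'-\tilde s_i)\ge\sum_j\mu_j\ln r_j-\sum_jf_j(r_j-1).$$

For the last claim, substitute $\mu_j=o_j$ and $r_j=o_j/f_j$. If $f_j=0$, then $\mu_j=0$ because $\mathcal K(\tilde s)$ is finite, and contract $j$ contributes 0 to both expressions. ∎

### Proof of Theorem 1

Let $x^*$ attain $\mathrm{OPT}^t$. Each $x_i^t$ minimizes $c_i^t(x_i)-\alpha^t\cdot x_i$, and this property does not involve the forecast. Weighting by the *true* supplies gives
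$$C^t(x^t)+\alpha^t\cdot\big(d^t-\mu^t(x^t)\big)\le C^t(x^*)+\alpha^t\cdot\big(d^t-\mu^t(x^*)\big)\le\mathrm{OPT}^t. \tag{6}$$
The second inequality uses $0\le\alpha_j^t\le p_j$.

Sum Lemma 2 over the contracts and apply (6). This yields
$$\mathrm{Reg}_k\le\eta\sum_{t,j}\mathrm{kl}(o_j^t,f_j^t)+\sum_jH_j+\sum_t\alpha^t\cdot\big(\mu^t(x^t)-o^t\big). \tag{7}$$
With exact counts, the last sum vanishes. By Lemma 3, the first sum telescopes to at most $K$. This proves the general bound.

Put $\lambda=p/\eta$. Since $h$ is increasing on $[0,\infty)$, the bound is at most
$$p\,\frac{K+D\,h(\lambda)}{\lambda}.$$
For $\lambda=1$, this is at most $p(K+D)$. For $\lambda=\ln(1+\Delta/D)$, we have $K=(D+\Delta)\lambda-\Delta$ and $Dh(\lambda)=\Delta-D\lambda$, so it equals $p\Delta$. ∎

We next verify two side claims from the text.

*The estimate for $\Delta$.* The first display in the proof of Lemma 1, with $o=D+\Delta$ and $f=D$, gives $\Delta\le(K+Dh(\lambda))/\lambda$ for all $\lambda>0$. For $\lambda<3$ we have $h(\lambda)\le\lambda^2/(2-2\lambda/3)$. Choosing $1/\lambda=1/3+\sqrt{D/(2K)}$ gives $\Delta\le\sqrt{2DK}+K/3$.

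*Early stopping.* Balance is used only in (3), where $|e^z-1|\le e^{p/\eta}-1$. A violation of (2) by an amount $\rho'$ therefore adds at most $\eta(e^{p/\eta}-1)\rho'$ to the bound of Lemma 1. These terms add up over contracts and periods.

### Proof of Theorem 2

Inequality (7) holds for every outcome, and its last sum has mean zero. It remains to bound the expectation of its first sum.

Condition on the past, and consider one live contract. If $f=0$, then $o=\mu=0$ and the contract contributes nothing. Otherwise $\mu>0$. Both permitted distributions satisfy $\operatorname{Var}o\le\mu$, and $\mathbb E\,z^o\le e^{-\mu(1-z)}$ for $z\in[0,1]$.

The variance bound gives
$$\mathbb E\,\mathrm{kl}(o,f)=\mathrm{kl}(\mu,f)+\mathbb E\Big[o\ln\frac o\mu\Big]\le\mathrm{kl}(\mu,f)+\mathbb E\Big[o\Big(\frac o\mu-1\Big)\Big]\le\mathrm{kl}(\mu,f)+1 .$$

Integrating the second bound over $z$ gives $\mathbb E[\mu/(o+1)]\le1$. By Jensen's inequality, $\mathbb E\ln((o+1)/\mu)\ge0$. So for $r=(o+1)/f$,
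$$\mathbb E\big[\mu\ln r-f(r-1)\big]\ge\mathrm{kl}(\mu,f)-1\ge\mathbb E\,\mathrm{kl}(o,f)-2 .$$

By Lemma 3, the multiplicative update lowers $\sum_i\mathrm{kl}(s_i^t,\tilde s_i)$ in expectation by at least $\sum_j(\mathbb E\,\mathrm{kl}(o_j,f_j)-2)$. Clipping moves $\tilde s_i$ toward $s_i^t$, so it does not raise this potential.

Replacing $s^t$ by $s^{t+1}$ raises the potential by at most $2\ln\gamma\,\|s^{t+1}-s^t\|_1$. This is because $|\partial_u\mathrm{kl}(u,v)|=|\ln(u/v)|\le2\ln\gamma$ on the clipping interval.

The potential is nonnegative. Summing over the periods therefore bounds $\mathbb E\sum_{t,j}\mathrm{kl}(o_j^t,f_j^t)$ by the quantity in the theorem. ∎

### Proof of Theorem 3

We need a multiplicative counterpart of Lemma 1.

**Lemma 4.** *Let $o,f\ge0$, and suppose $\ell=\mathrm{kl}(o,f)/K_j\le1$. Put $v=(d_j^t-f)/B_j$ and $z=(d_j^t-o)/B_j$. Then $e^{z-\ell}\le1+ze^v$.*

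*Proof.* Let $\delta=z-v$ and $M=\max\{0,-v,-z\}$, so that $\max\{o,f\}\le d_j+B_jM$. Taylor's theorem gives $(o-f)^2\le2\max\{o,f\}\,\mathrm{kl}(o,f)$. By the choice of $B_j$,
$$\delta^2\le\frac{2\ell K_j(d_j+B_jM)}{B_j^2}\le\frac{\ell(1+M)}{16}.$$

Suppose first that $M\le3$. Then $\delta^2\le\ell/4\le1/4$, so $1+\delta\ge e^{\delta-\delta^2}$. Hence
$$1+ze^v=e^v(e^{-v}+z)\ge e^v(1+\delta)\ge e^{z-\delta^2}\ge e^{z-\ell}.$$

Suppose instead that $M>3$. Then $|\delta|\le\sqrt{1+M}/4\le M/6$, so both $v$ and $z$ lie in $[-M,-5M/6]$. Hence
$$e^{z-\ell}-ze^v\le(1+M)e^{-5M/6}<1. \qquad ∎$$

*Step 2 has a solution.* Write $\alpha_j=(y_j/B_j)e^{v_j}$, and let $F_j=\sum_i\tilde s_i^{(j)}$. The map $v\mapsto\big((d_j^t-f_j)/B_j\big)_j$ is continuous. It takes values in the box $\prod_j[(d_j^t-F_j)/B_j,\ d_j^t/B_j]$, so Brouwer's theorem gives a fixed point. In particular, $\alpha_j\le(y_j/B_j)e^{d_j/B_j}$.

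*Prediction errors are summable.* Apply Lemma 3 to the single contract $j$, its audience and its private forecast. This gives
$$\sum_t\mathrm{kl}(o_j^t,f_j^t)\le K_j. \tag{8}$$
So Lemma 4 applies in every period. Multiplying its conclusion by $y_j$ shows that Step 3 raises $y_j$ by at most $\alpha_j(d_j^t-o_j)$.

*The sum of the $y_j$ stays bounded.* Consider a node with at least one eligible contract, and let $Z_i=\sum_{j\in\Gamma(i)}\alpha_j^R$. Then
$$R\sum_jx_{ij}\ln\alpha_j=\ln Z_i+\sum_jx_{ij}\ln x_{ij}\ge R\ln\max_{j\in\Gamma(i)}\alpha_j-\ln n_t .$$
By Jensen's inequality, $\sum_jx_{ij}\alpha_j\ge n_t^{-1/R}\max_{j\in\Gamma(i)}\alpha_j$.

Feasibility of the period implies $\alpha\cdot d^t\le\sum_i\sigma_is_i\max_{j\in\Gamma(i)}\alpha_j$. Hence $\alpha\cdot o\ge n_t^{-1/R}\,\alpha\cdot d^t$. By the choice of $R$,
$$\alpha\cdot(d^t-o)\le\frac{\ln n_t}{R}\,\alpha\cdot d^t\le\frac1{t(t+1)}.$$
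Summing over $t$ shows that $\sum_jy_j\le n+1$ at all times.

Finally, Step 3 and (8) give
$$\frac1{B_j}\sum_{t\le k}(d_j^t-o_j^t)\le\ln y_j+1\le\ln(n+1)+1. \qquad ∎$$

### Proof of Theorem 4

Discard the nodes that have no eligible contract. For allocations $x$ and $x'$, write
$$E(x,x')=\sum_{i,j}s_i\,\mathrm{kl}(x_{ij},x'_{ij}).$$

Since serving is free, some optimal allocation $x^\circ$ delivers at most $d_j$ to each contract. Let $q_i=\sum_jx^\circ_{ij}$, so that $\sum_is_iq_i\le D$. Put $x_i^*=x_i^\circ+(1-q_i)x_i^1$, where $x_i^1$ is the uniform split used in period 1. Then $x^*$ is also optimal, and each $x_i^*$ sums to 1. By convexity,
$$E(x^*,x^1)\le\sum_is_iq_i\ln m\le D\ln m .$$

For $t\ge2$ and $j\in\Gamma(i)$, the quantity $\alpha_j^t/\eta-\ln(x_{ij}^t/x_{ij}^{t-1})$ depends only on $i$. Both $x_i^*$ and $x_i^t$ sum to 1. It follows that
$$\frac1\eta\,\alpha^t\cdot\big(\mu(x^*)-o^t\big)=E(x^*,x^{t-1})-E(x^*,x^t)-E(x^t,x^{t-1}).$$

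The log-sum inequality gives $E(x^t,x^{t-1})\ge\sum_j\mathrm{kl}(o_j^t,o_j^{t-1})$. Also, $\alpha^t\cdot(d-\mu(x^*))\le\mathrm{OPT}^t$. Summing over $2\le t\le k$, we get
$$\sum_{t\ge2}\Big(\alpha^t\cdot(d-o^t)+\eta\sum_j\mathrm{kl}(o_j^t,o_j^{t-1})\Big)\le\sum_{t\ge2}\mathrm{OPT}^t+\eta D\ln m .$$

By construction, $\alpha_j^t$ is balanced with $f_j^t=o_j^{t-1}$. So Lemma 2 applies to periods $2,\dots,k$. The first period adds at most $pD$ to the penalty, and $\mathrm{OPT}^1\ge0$. With $L=\ln\ln m$ and $\eta=p/L$, we obtain
$$\mathrm{Reg}_k\le pD+\frac{pD}{L}\big(\ln m+h(L)\big)=pD\,\frac{2\ln m-1}{L}. \qquad ∎$$

### Proof of Theorem 5

**(a)** Let $k=\lceil\Delta/(4D)\rceil$. There are $k$ nodes, each with forecast $D$, and node $t$ is active only in period $t$. Each impression served costs $p/2$.

All true volumes below are at least $D$, so $\mathrm{OPT}^t=pD/2$. If $Z$ impressions are delivered in total, the regret is therefore $(p/2)|Z-kD|$.

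First let the forecast be correct. Let $x_t$ be the expected fraction served in period $t$, and put $G=D\sum_t(1-x_t)$. If $G\ge\Delta/8$, the expected regret is at least $p\Delta/16$.

Otherwise $\sum_t(1-x_t)<k/2$, so $x_t>1/2$ for some $t$. Change the true volume of that node to $D+\Delta$. The forecast error is now exactly $K$, and the plans for periods $1,\dots,t$ have the same distribution as before. Since $(k-t)D<\Delta/4$,
$$\mathbb E\,Z-kD\ge\Big(tD-G+\frac\Delta2\Big)-kD\ge\frac\Delta2-\frac\Delta8-\frac\Delta4=\frac\Delta8 .$$
Again the expected regret is at least $p\Delta/16$.

**(b)** Put $b=\sqrt{dK/2}\le d/2$. Arrange the contracts in a fixed knockout bracket with $\log_2n$ periods. Only the surviving contracts are live, each with goal $d$.

In each period, each pair of contracts receives three new nodes, active in that period only. One node is shared and has a correctly forecast volume $b$. The other two are private, one for each contract, and each has forecast $d-b$.

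A hidden fair coin selects one contract of the pair. Its private node has true volume $d$, and it is eliminated after this period. The other private node has true volume $d-b$, and its contract survives.

Every period is feasible, since the survivor can take the shared node. Each audience contains at most one wrongly forecast node, and
$$\mathrm{kl}(d,d-b)\le\frac{b^2}{d-b}\le K .$$

The coin is independent of the plan for its period. So the survivor receives at most half of the shared node in expectation, and it falls behind by at least $b/2$ in expectation. Later coins, which are also independent, decide which pair supplies the final survivor.

The final survivor's expected shortfall is therefore at least $(b/2)\log_2n=\sqrt{dK/8}\,\log_2n$. Some fixed outcome of the coins attains at least this value. ∎

### Proof of Proposition 1

The true supply equals the goal, so the cumulative shortfall never decreases. If it ever exceeds $\xi dk/4$, we are done.

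Otherwise, in each period $t\le k/2$, the remaining demand is at most $(k-t+1)d(1+\xi/2)$. The fraction served is then at most
$$\frac{1+\xi/2}{1+\xi}\le1-\frac\xi4 .$$
Each of these $k/2$ periods adds at least $\xi d/4$ to the shortfall, for a total of at least $\xi dk/8$. ∎
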